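# Recursive Merger Trains Threshold Networks in the Square Root of the Exhaustive Search Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how fast a classifier built on $k$ linear threshold units in $\mathbb R^d$ can be fitted exactly to $n$ samples, for fixed $k\ge2$ and $d$. The known general methods enumerate on the order of $n^{kd}$ combinations of dichotomies. We show that $n^{kd/2+o(1)}$ time suffices, for every output gate and arbitrary sample weights. Our algorithm recursively merges the candidates for a unit once the unresolved samples can no longer tell them apart. A randomized variant is a proper agnostic learner that uses $O(\epsilon^{-2})$ samples and $\epsilon^{-\max\{2,kd/2\}-o(1)}$ time. The exact algorithm is a pure dynamic program, and we prove unconditionally that its exponent is optimal in this model for all $d\geq2$ and $2\le k\le d+1$, already for intersections of halfspaces. For $d\ge4$ and every larger $k$, the optimal exponent in this model lies between $k(d-1)/2$ and $kd/2$.

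## I. Introduction

### A. Preliminaries

Many classifiers see their input only through a few linear threshold tests. Examples include threshold networks of any depth, intersections and unions of halfspaces, committee machines and oblique decision trees. Their sample complexity is well understood [1], but the cost of minimizing their training error is not. The problem is NP-hard for two hidden units when the dimension is part of the input [2]. It is polynomial when the dimension $d$ and the number of tests $k$ are fixed, so the remaining question is the degree of the polynomial.

### B. Training of Threshold Networks

There are two standard versions of the problem.

- In *exact training*, we minimize the weighted error on $n$ given samples.
- In *proper agnostic learning*, we use i.i.d. samples to find a member of the class whose risk is within $\epsilon$ of the best.

One unit induces $O(n^d)$ dichotomies of the sample, so $k$ units induce $O(n^{kd})$ combinations. With noisy labels, the best choice for one unit depends on all the others. We ask whether essentially all combinations must be examined and, if not, what the right exponent is.

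### C. Literature Review

*1) Exhaustive Search:* Khalife, Cheng and Basu [3] train threshold networks with $k$ first-layer units in $n^{kd}\,\mathrm{poly}(n)$ time. He, Miao and Little [4] minimize the classification error of a rank-$k$ maxout unit, which is a union of $k$ halfspaces, in $O(n^{kd+1})$ time. These methods are general. However, to our knowledge, no published bound for general $k$ and $d$ reduces the leading term $kd$ of the exponent.

*2) Geometric Approaches:* In the plane, convex $k$-gons can be fitted in $O(n^{2k-1}\log n)$ time [5] or $O(kn^6)$ time [6]. For wedges and double wedges, the algorithms of [7] are nearly cubic in the worst case. One halfspace in dimension $d\ge2$ can be learned agnostically in $\tilde O(\epsilon^{-d})$ time by combining cuttings with subsampling [8]. Eden, Glinskih and Raskhodnikova [9] learn $k$-gons in $\tilde O(\epsilon^{-2k})$ time. They ask whether a gap between time and sample complexity is inherent for natural classes, and they leave higher dimensions to future work. These results concern either the plane or a single unit.

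*3) Recursive Summaries:* Gokcesu and Gokcesu [10] show that a linear loss over the monotone maps of one score is minimized by a threshold. They maintain this threshold by recursively merging intervals and keeping only the best threshold of each. This is our starting point. For axis-parallel boxes, a square-root saving is known from the work of Overmars and Yap [11] and Chan [12] on Klee's measure problem; see also [13]. We borrow Chan's scheme of alternating a weighted cut with a simplification. Those algorithms rely on each variable ranging over a line, which fails for the parameters of a halfspace.

*4) Lower Bounds:* A customary way to support an exponent is a reduction from weighted clique. The hypothesis behind such reductions has recently been refuted [14]. We therefore use the unconditional monotone circuit method of Schnorr [15] and Jerrum and Snir [16].

### D. Contributions

We carry the merger of [10] from one threshold on a fixed score to $k$ jointly trained halfspaces.

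1. We solve exact training deterministically in $n^{kd/2+o(1)}$ time (Theorem 1). Thus two halfspaces can be fitted in essentially the time needed to list the dichotomies of one.
2. We give a proper agnostic learner with time $\epsilon^{-\max\{2,kd/2\}-o(1)}$ (Theorem 2). For Boolean functions of two halfplanes, no polynomial gap between time and sample complexity remains.
3. We show that $kd/2$ is the optimal exponent of pure dynamic programming for intersections of $k\le d+1$ halfspaces, and is nearly optimal for larger $k$ when $d\geq4$ (Theorem 3).

Throughout, $k\ge2$ and $d\ge1$ are fixed, and hidden constants depend on them. We work in the real RAM model, and $[k]=\{1,\dots,k\}$.

## II. An Optimal Monotone Activation is a Thresholding Function

In this section, we reduce the training of several architectures to one problem about hard thresholds.

### A. Problem Definition

The setting is as follows.

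1. We have inputs $x_1,\dots,x_n\in\mathbb R^d$.
2. A *unit* $\theta=(w,b)$ outputs $h_\theta(x)=\mathbf 1[\langle w,x\rangle+b>0]$. By scaling, we take $b\in\{-1,0,1\}$, so the parameter space consists of three copies of $\mathbb R^d$.
3. Sample $i$ has a *loss table* $\lambda_i:\{0,1\}^k\to\mathbb R$.

**Definition 1.** The training problem is to find units $\theta_1,\dots,\theta_k$ that minimize
$$\sum_{i=1}^n\lambda_i\big(h_{\theta_1}(x_i),\dots,h_{\theta_k}(x_i)\big).$$

For an output gate $G:\{0,1\}^k\to\{0,1\}$, labels $y_i$ and weights $\omega_i$, the weighted classification error is the case $\lambda_i(\sigma)=\omega_i\mathbf 1[G(\sigma)\ne y_i]$.

### B. Optimality of Thresholding

One may instead let unit $j$ fire, independently of the others, with probability $C_j(\langle w_j,x\rangle)$, where $C_j:\mathbb R\to[0,1]$ is a learned nondecreasing map. The threshold principle of [10] shows that nothing is gained.

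**Lemma 1.** *The minimum expected loss over all $w_j$ and $C_j$ equals the minimum in Definition 1.*

*Proof.* Fix all units but the $j$th. The expected loss is affine in the numbers $p_i=C_j(\langle w_j,x_i\rangle)$, and $p_i=\int_0^1\mathbf 1[p_i>t]\,dt$. Hence for some $t$, replacing each $p_i$ by $\mathbf 1[p_i>t]$ does not increase the loss. By monotonicity, these values are the outputs of a threshold unit. Repeat this for every $j$. Conversely, a threshold is itself a nondecreasing map. ∎

### C. Extension to Deep Networks

Consider a fixed architecture with outputs in a fixed finite set, whose later layers see the input only through the $k$ first-layer units. Those layers compute one of a constant number of functions of $k$ bits. We train the network by solving Definition 1 once for each such function. The same argument covers oblique decision trees with $k$ splits. A real-valued output layer, which [3] also allows, is covered only after its weights are discretized.

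## III. Evaluating the Candidates for One Unit

### A. Brute Force Approach: $O(n^{kd+1})$ Time

In each copy of $\mathbb R^d$, sample $i$ defines the hyperplane $\{w:\langle w,x_i\rangle+b=0\}$. (An input $x_i=0$ has constant output on the copy and needs no hyperplane.) One point from each face of these arrangements gives a list of $O(n^d)$ *candidates* that realizes every dichotomy. The list can be built in $O(n^d\log n)$ time [17]. Testing all $k$-tuples of candidates takes $O(n^{kd+1})$ time.

### B. Cutting Approach: One Unit in $n^{d+o(1)}$ Time

We use the cutting theorem [18], [19]. For a multiset of $m$ hyperplanes in $\mathbb R^d$ and $r\ge2$, it covers $\mathbb R^d$ by $O(r^d)$ possibly unbounded simplices, each of whose interiors meets at most $m/r$ of the hyperplanes. The construction is deterministic and takes $m\,r^{O(1)}$ time.

**Lemma 2.** *There is a constant $\gamma$ with the following property. For a multiset $A$ of $m$ samples, the parameter space can be partitioned into at most $\gamma r^d$ cells. Each cell has a conflict list of at most $m/r$ members of $A$, and every other member has the same output for all units in the cell. The construction takes $m\,r^{O(1)}$ time, and locating a unit takes $r^{O(1)}$ time.*

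*Proof.* Apply the cutting theorem to each copy of $\mathbb R^d$. Assign every point to the first relatively open face of a simplex that contains it. If the sign of $\langle w,x_i\rangle+b$ is not constant on a face, then it takes both strict signs there, so the hyperplane meets the interior of the simplex. Thus each face can use the conflict list of its simplex. ∎

From now on, let $r=2^{\,k+\lceil\sqrt{\log_2 n}\,\rceil}$, and let $\Psi$ stand for any factor $2^{O(\sqrt{\log n})}$. In particular, $\Psi$ absorbs $r^{O(1)}$ and any constant raised to the power $O(\log_r n)$.

**Lemma 3 (Survey).** *Let $\mathcal L$ be a list of units, and let $A$ contain at most $m$ samples, where $1\le m\le n$. Suppose each sample has two values $\varphi_i(0),\varphi_i(1)$. In $(|\mathcal L|+m^d)\Psi$ time, we can*

1. *compute $\sum_{i\in A}\varphi_i(h_\theta(x_i))$ for every $\theta\in\mathcal L$, and*
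2. *partition $\mathcal L$ into at most $m^d\Psi$ classes, such that the units in a class agree on all of $A$.*

*Proof.* If $A$ is empty, return one class and zero sums. Otherwise, apply Lemma 2. In each cell that contains a candidate, the samples outside the conflict list contribute one common number. Add this number to the sums of the candidates in the cell, and recurse on them with the conflict list. The classes are the leaves of the recursion.

At depth $t$, there are at most $(\gamma r^d)^t$ calls, each with at most $m/r^t$ samples. Hence the depth is at most $\log_r m+1$, and there are at most $m^d\Psi$ leaves. Every candidate belongs to one call per level, and a call spends $r^{O(1)}$ time per sample and per candidate. Summing over the levels gives the bound. ∎

## IV. Recursive Merger for $k$ Units

Two observations drive the algorithm. First, a sample whose output is unresolved for only one unit does not couple the units, so its loss can be charged to the candidates of that unit. Second, after cutting every unit at scale $1/r$, only an $O(1/r^2)$ fraction of the samples is unresolved for two units. We begin with the second.

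**Lemma 4 (Split).** *For $m$ samples, the space of $k$-tuples of units can be partitioned, in $m\,r^{O(1)}$ time, into at most $(\gamma r^d)^k$ boxes $\tau_1\times\dots\times\tau_k$. Every $\tau_j$ is a cell with a conflict list. In each box, at most $2^km/r^2$ samples belong to two or more of the $k$ conflict lists.*

*Proof.* We choose the cells one unit at a time. Suppose $\tau_1,\dots,\tau_{j-1}$ are chosen, and let $\nu_{j-1}(i)$ count their conflict lists that contain sample $i$. Give this sample multiplicity $r^{\nu_{j-1}(i)}$, apply Lemma 2, and branch over the resulting cells $\tau_j$.

Let $\Phi_j=\sum_i r^{\nu_j(i)}$, so that $\Phi_0=m$. The conflict list of $\tau_j$ has total multiplicity at most $\Phi_{j-1}/r$, and only its members have their multiplicity multiplied by $r$. Therefore
$$\Phi_j\le\Phi_{j-1}+(r-1)\Phi_{j-1}/r\le2\Phi_{j-1}.$$
Thus $\Phi_k\le2^km$. Each sample in two conflict lists contributes at least $r^2$ to $\Phi_k$. ∎

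### A. Batch Optimization

A call receives a set $A$ of *active* samples, lists $\mathcal L_1,\dots,\mathcal L_k$ and costs $c_j:\mathcal L_j\to\mathbb R$. It minimizes
$$J(\theta_1,\dots,\theta_k)=\sum_{j=1}^kc_j(\theta_j)+\sum_{i\in A}\lambda_i\big(h_{\theta_1}(x_i),\dots,h_{\theta_k}(x_i)\big)\tag{1}$$
over $\mathcal L_1\times\dots\times\mathcal L_k$. Initially, all samples are active, all costs are zero, and each list is the one from Section III-A. A call proceeds as follows.

1. **Merge.** Partition each $\mathcal L_j$ into classes by a survey on $A$. Keep only the first member of each class. Give it the smallest cost in the class, and store a pointer to a member that has this cost.
2. **Stop.** If $A$ is empty, return $\sum_j\min_{\theta\in\mathcal L_j}c_j(\theta)$ and the minimizers.
3. **Split.** Apply Lemma 4 to $A$. Perform steps 4 and 5 in each box for which all the lists $\mathcal L_j\cap\tau_j$ are nonempty.
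4. **Fold.** A sample in no conflict list has constant loss in the box, so we add up these constants. A sample in the conflict list of $\tau_j$ alone has a loss that depends only on $h_{\theta_j}(x_i)$. For each $j$, add the losses of all such samples to the costs of $\mathcal L_j\cap\tau_j$ with one survey.
5. **Recurse.** Solve (1) for the lists $\mathcal L_j\cap\tau_j$, the new costs, and the samples in two or more conflict lists. Add the constant from step 4.
6. **Return** the best value over the boxes. Recover its units through the pointers from step 1.

### B. Working Example

Let $d=1$, $k=2$ and $x_i=i$ for $i=1,\dots,4$. Let $\lambda_i(\sigma)=z_i\sigma_1\sigma_2$ with $z=(-1,2,-4,3)$. Consider a box in which unit 1 is $\mathbf 1[x>s]$ for $s\in\{0.5,1.5,2.5\}$, and unit 2 is $\mathbf 1[x<t]$ for $t\in\{1.5,2.5,3.5,4.5\}$. The conflict lists are $\{1,2\}$ and $\{2,3,4\}$.

Folding samples 1, 3 and 4 gives the costs $(-1,0,0)$ for unit 1 and $(0,0,-4,-1)$ for unit 2. Only sample 2 stays active, so each list merges into two classes.

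| | Accepts sample 2 | Rejects sample 2 |
|---|---|---|
| Unit 1 | cost $-1$, from $s=0.5$ | cost $0$, from $s=2.5$ |
| Unit 2 | cost $-4$, from $t=3.5$ | cost $0$, from $t=1.5$ |

Twelve pairs have become four. The best has loss $-4$, at $(s,t)=(2.5,3.5)$.

### C. Complexity Analysis

**Lemma 5.** *Every call returns the minimum of (1) and a tuple that attains it.*

*Proof.* Replacing a unit by another member of its class leaves the second sum in (1) unchanged. Hence merging preserves the minimum, and the pointers convert a minimizer of the merged problem into a minimizer of the original one. The boxes partition the tuples, and within a box, folding only regroups the terms of (1). The claim follows by induction on the recursion. ∎

**Theorem 1.** *The problem in Definition 1 can be solved deterministically in $n^{kd/2}\,2^{O(\sqrt{\log n})}$ time.*

*Proof.* Let $q=r^2/2^k\ge r$. By Lemma 4, a call at depth $t$ has at most $m_t=n/q^t$ active samples. Thus the depth is $O(\sqrt{\log n})$, and calls with active samples satisfy $q^t\le n$.

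After such a call merges its lists, they have at most $m_t^d\Psi$ members. The call has at most $\Psi$ children. By Lemmas 3 and 4, its split, its folds, and steps 1 and 2 of all its children take $m_t^d\Psi$ time in total. The merge at the root takes $n^d\Psi$ time.

The number of calls at depth $t$ is at most $(\gamma r^d)^{kt}\le q^{tkd/2}\Psi$. Since $kd/2\ge d$, depth $t$ costs at most
$$q^{tkd/2}\,(n/q^t)^d\,\Psi\le n^{kd/2}\Psi .$$
Summing over the depths completes the proof. ∎

## V. Extension to Agnostic Learning

Running Theorem 1 on $\epsilon^{-2}$ samples would take about $\epsilon^{-kd}$ time. To halve this exponent as well, we merge candidates that nearly agree, and we subsample within the recursion, as is done for one halfspace in [8].

### A. Approximate Merger

Let the loss tables take values in $[0,1]$. Fix an integer $M\ge2$ and $\delta\in(0,1/2)$. Define $r$ and $\Psi$ with $M$ in place of $n$, and let $\Gamma=C\log(M/\delta)$ for a large constant $C$.

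The samples of each call now carry a common weight, and all sums over samples are weighted. The *mass* of a multiset is its total weight. The initial weight is $M/n$, so the initial mass is $M$. We make three changes, of which the last two apply to both the main recursion and the survey.

1. The initial candidates realize all dichotomies of $O(M\Gamma)$ random samples.
2. A call with mass at most $1$ treats its multiset as empty.
3. A call with mass $\mu>1$ and more than $s=\lceil\Gamma\mu^2\rceil$ samples first *thins* them. It replaces them by $s$ independent uniform draws, each of weight $\mu/s$.

The mass falls by a factor of at least $r$ at every level. Hence both recursions have depth at most $D=O(\sqrt{\log M})$.

**Lemma 6.** *With probability at least $1-\delta$, the weighted loss of the returned tuple is within $O(\log M)$ of the minimum over all tuples of units.*

*Proof.* Apply the $\epsilon$-net theorem [20] to symmetric differences of halfspaces. With probability at least $1-\delta/2$, every unit disagrees with some initial candidate on mass at most $1$. Restricting to the candidates then costs at most $k$.

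Condition on the history before a thinning. By Hoeffding's inequality, the weighted sum of a fixed $[0,1]$-valued function changes by more than $1$ with probability at most $2e^{-2\Gamma}$. We apply this to the following functions:

- in the main recursion, the loss of each tuple of candidates;
- in a survey, the summand of each candidate, and the disagreement indicator of each pair of candidates.

There are $M^{O(1)}$ calls and $(M\Gamma)^{O(1)}$ functions per call. For large $C$, with probability at least $1-\delta/2$, none of these sums changes by more than $1$. Assume both events.

A survey then computes each sum with error at most $D+2$, since each level contributes at most $1$ and the samples dropped at the leaf contribute at most $1$. Two candidates in one class share a cell at every level, so their disagreements always lie in the conflict list that is passed down. By the same count, they disagree on mass at most $D+2$.

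Consider a call of the main recursion. Thinning or dropping its samples changes (1) by at most $1$ for every tuple. Exchanging units within their classes changes the second sum in (1) by at most $k(D+2)$. Folding has error at most $k(D+2)$ for every tuple. By induction on the height $h$ of the call, its returned value $V$ and tuple $\hat\theta$ satisfy
$$V\le\min J+O((h+1)D),\qquad J(\hat\theta)\le V+O((h+1)D).$$
At the root, the total error is $O(D^2)=O(\log M)$. ∎

**Lemma 7.** *The approximate merger takes $M^{\max\{2,kd/2\}}\Gamma^{O(1)}\Psi$ time.*

*Proof.* Let $d'=\max\{2,d\}$, and consider a survey of mass at most $\mu$, where $\mu\geq1$. After thinning, a call at depth $t$ holds at most $\lceil\Gamma\mu^2/r^{2t}\rceil$ samples. The count in Lemma 3 gives at most $\mu^d\Psi$ classes and time $(|\mathcal L|+|A|+\Gamma\mu^{d'})\Psi$.

The initial lists have $O((M\Gamma)^d)$ members. Charging work as in Theorem 1, a main call at depth $t$ costs $(M/q^t)^{d'}\Gamma^{O(1)}\Psi$. There are at most $q^{tkd/2}\Psi$ such calls, and $1\le q^t\le M$. The product is largest at one of the two ends of this range, where it is at most the stated bound. ∎

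### B. Learning Guarantee

**Theorem 2.** *Let $\mathcal G$ be a family of Boolean functions of $k$ bits, and let $\epsilon,\delta\in(0,1/2)$. The class of classifiers $G(h_{\theta_1},\dots,h_{\theta_k})$ with $G\in\mathcal G$ is properly agnostically learnable under every distribution, with $O(\epsilon^{-2}\log(1/\delta))$ samples and time*
$$\epsilon^{-\max\{2,\,kd/2\}}\;2^{O(\sqrt{\log(1/\epsilon)})}\,\log^{O(1)}(2/\delta).$$

*Proof.* The class has constant VC dimension. With the stated number of samples, and with probability at least $1-\delta/2$, all empirical errors are within $\epsilon/4$ of the risks [1].

Choose $M=O(\epsilon^{-1}\log(1/\epsilon))$ so that the error in Lemma 6 is at most $\epsilon M/2$. Run the approximate merger for each $G\in\mathcal G$ with failure probability $\delta/(4|\mathcal G|)$, and return the result with the smallest empirical error. This error is within $\epsilon/2$ of the empirical minimum, so the risk is within $\epsilon$ of the best. Lemma 7 gives the running time. ∎

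## VI. Recursive Merger is Optimally Efficient Among Pure Dynamic Programs

### A. Problem Definition

Fix the inputs, and let $\mathcal F\subseteq\{0,1\}^n$ be the set of their dichotomies by intersections of $k$ halfspaces. Up to an additive constant, the weighted error of $f\in\mathcal F$ is the linear loss $\langle z,f\rangle$, where $z_i=\omega_i(1-2y_i)$.

**Definition 2.** A *pure dynamic program* for these inputs is a circuit of binary $\min$ and $+$ gates that computes $\min_{f\in\mathcal F}\langle z,f\rangle$ for every $z\in\mathbb R^n$. Its leaves are affine functions of $z$ with integer slopes. The circuit may depend on $x_1,\dots,x_n$ in any way.

In Section IV, the cells, the classes and the retained members depend only on the inputs, and losses are only added and minimized. Hence our algorithm gives a pure dynamic program with $n^{kd/2+o(1)}$ gates.

**Definition 3.** A set $\mathcal S\subseteq\mathcal F$ is *separated* if, for all distinct $f,f'\in\mathcal S$ and all $g,g'\in\mathcal F$, the equality $g+g'=f+f'$ implies $\{g,g'\}=\{f,f'\}$.

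The next lemma is a version of the argument of [15], [16]. We include a proof because our leaves may have negative slopes.

**Lemma 8.** *If $\mathcal S$ is separated and $|\mathcal S|\ge2$, every pure dynamic program has at least $|\mathcal S|/2$ min gates.*

*Proof.* By scaling $z$ to infinity, we may delete the constants at the leaves. A gate $v$ then computes $\min_{p\in X_v}\langle z,p\rangle$ for a finite set $X_v\subset\mathbb Z^n$. This set is a singleton at a leaf, a union at a min gate, and a Minkowski sum at a plus gate. The output set has the same convex hull as $\mathcal F$. The integer points of this hull are exactly its vertices, so the output set is $\mathcal F$.

For each $f\in\mathcal S$, fix a derivation tree, which follows one input of each min gate and both inputs of each plus gate. Each occurrence of a gate $v$ derives a vector $p$ and gives a *record* $(p,y)$ of $v$, where $y=f-p$. Substituting another derivation at that occurrence shows that $X_v+y\subseteq\mathcal F$.

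Let $(p,y)$ and $(p',y')$ be records of $v$ that come from $f$ and $f'$. The vectors $p+y'$ and $p'+y$ lie in $\mathcal F$ and sum to $f+f'$. Hence $p+y'\in\{f,f'\}$: this follows from separation if $f\ne f'$, and from the vectors being binary if $f=f'$. So any two records of $v$ agree in $p$ or in $y$. It follows that all of them agree in $p$, in which case we call $v$ *rigid*, or all of them agree in $y$.

Leaves are rigid, the output is not, and a plus gate with two rigid inputs is rigid. Descend the tree of $f$ through nonrigid gates for as long as possible. We stop at a nonrigid min gate whose chosen input is rigid. The gate determines $y$, and the input determines $p$, so together they determine $f$. Each min gate therefore accounts for at most two members of $\mathcal S$. ∎

### B. Construction of a Hard Sample

We build $O(N^2)$ inputs with a large separated set. Let $d\ge2$. We treat three cases:

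- (a) $k=2$;
- (b) $3\le k\le d+1$;
- (c) $k>d+1$ and $d\ge4$.

*1) Base Polyhedron:* We work in $\mathbb R^{d+1}$, where a unit is a linear functional that accepts the points at which it is positive. We fix integer functionals $\alpha_1,\dots,\alpha_k$ and $\beta$. For $I\subseteq[k]$ of size one or two, let
$$K_I=\bigcap_{j\in I}\ker\alpha_j,\qquad P_I=\{u\in K_I:\ \beta(u)>0,\ \ \alpha_p(u)>0\text{ for all }p\notin I\}.$$
The following choices make the $\alpha_j$ pairwise independent and every $P_I$ nonempty.

- In cases (a) and (b), $\alpha_j$ is the $j$th coordinate and $\beta$ is the sum of the coordinates. Then $\mathbf 1-\sum_{j\in I}e_j\in P_I$.
- In case (c), we identify $\mathbb R^{d+1}$ with the polynomials of degree at most $d$. Let $\alpha_j$ be evaluation at $j$, and let $\beta$ be evaluation at $0$. Then $\prod_{j\in I}(X-j)^2\in P_I$.

All our points will satisfy $\beta>0$. Dividing each point by its value of $\beta$ turns it into an ordinary input in $\mathbb R^d$, and turns functionals into ordinary units.

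Each $P_I$ is a relatively open rational cone in $K_I$. We can therefore fix the following integer vectors, which we call *directions*:

- a set $U_j\subset P_j$ of $2d-1$ vectors, any $d$ of which are independent, and their sum $\bar u_j$;
- a finite set $U_{jl}=U_{lj}\subset P_{jl}$ containing $2d-3$ vectors, any $d-1$ of which are independent.

*2) Configurations:* A *configuration* is a tuple $W=(w_1,\dots,w_k)$, where $w_j$ is a functional on $K_j$ that is integral on integer points. Such functionals form a lattice of rank $d$. A *box of side $N$* in a lattice is the set of its points with coordinates in $[N]$ in a fixed basis.

In case (a), let $w_1$ range over a box of side $N^2$, and let $w_2=0$. This gives $N^{2d}=N^{kd}$ configurations.

In case (c), let $w_j=a_j$ range over a box of side $N$ in the rank-$(d-1)$ sublattice defined by $a_j(\bar u_j)=0$. This gives $N^{k(d-1)}$ configurations. Set $Q=\Delta=1$ and $\phi_j=0$ for use below.

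In case (b), each unit also stores a small-scale copy of data from the others. Let $u_{jl}=\mathbf 1-e_j-e_l$. The *links* are the triples
$$(j,l,u_{jl})\ \text{ for }j\ne l,\qquad (j,\ j+1,\ u_{j,j+1}+e_s)\ \text{ for }j\in[k],\ k<s\le d+1,$$
where $j+1$ is taken cyclically in $[k]$. We add the direction $u$ of each link $(j,l,u)$ to $U_{jl}$.

The $d$ links that start at $j$ have directions forming a basis of $K_j$, and so do the $d$ links that end at $j$. Indeed, their differences give every $e_s$ with $s>k$. Modulo these vectors, the $u_{jl}$ form the all-ones matrix of order $k-1$ minus the identity, which is invertible for $k\ge3$.

Let each $a_j$ range over a box of side $N$ in the full lattice, and put
$$w_j=Qa_j+\phi_j,\qquad\text{where }\ \phi_j(u)=\Delta\,a_l(u)\ \text{ for every link }(j,l,u).\tag{2}$$
Here $\Delta$ is a fixed positive integer that makes every $\phi_j$ integral. The odd integer $Q=O(N)$ is chosen so that $|\phi_j(u)|<Q/2$ for all configurations and all $u\in U_{jl}$. Then $w_j$ determines $a_j$, so there are $N^{kd}$ configurations.

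*3) Inputs:* Choose vectors $v_j$ and $v_{jl}$ with $\alpha_j(v_j)=\alpha_j(v_{jl})=1$ and $\alpha_l(v_{jl})=0$. Extend $w_j$ to $\mathbb R^{d+1}$ by $w_j(v_j)=0$. The network of $W$ is the intersection of the units $\alpha_j+\eta w_j$, where $\eta>0$ is sufficiently small in terms of $N$, $k$ and $d$.

Fix a constant $\kappa\in(0,1/4)$ with the following property. If a functional on $K_j$ has absolute value at most $\kappa$ on $d$ vectors of $U_j$, then it has absolute value at most $1/4$ on $U_j$, on $\bar u_j$ and on every $U_{jl}$. The inputs are of two kinds.

- A *single test* is a point $u-\eta t\,v_j$. Here $u\in U_j\cup\{\bar u_j\}$, and $t=\sigma\pm\kappa$ for an integer $|\sigma|\le R$. The number $R=O(N^2)$ is an integer that bounds all the values $|w_j(u)|$.
- In cases (b) and (c), a *pair test* is a point $u-\eta t\,v_{jl}-\eta t'v_{lj}$, where $j\neq l$ and $u\in U_{jl}$. The pair $(t,t')$ is one of
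$$\big(Q(\sigma+\tfrac12),\ Q(\sigma'+\tfrac12)\big),\qquad\big(Q\sigma+\Delta\sigma'+\tfrac12,\ Q(\sigma'+\tfrac12)\big).\tag{3}$$
Here $\sigma,\sigma'$ range over the integers of absolute value at most $R_0=O(N)$, where $R_0$ bounds all the values $|a_j(u)|$.

There are $O(N^2)$ inputs in total.

On a single test, unit $j$ takes the value $\eta(w_j(u)-t)$. On a pair test, units $j$ and $l$ take the values $\eta(w_j(u)-t)+O(\eta^2)$ and $\eta(w_l(u)-t')+O(\eta^2)$, and both $t$ and $t'$ are half-integers. In either case, all the other units accept, by the definition of $P_I$. The single tests show that distinct configurations give distinct dichotomies. Let $\mathcal S$ be the set of these dichotomies.

### C. Optimality of the Exponent

Fix distinct configurations $W$ and $W'$. Unit $j$ is *changed* if $w_j\ne w_j'$. Units $j$ and $l$ *interact* if, on one of their pair tests, both of them change their output between $W$ and $W'$.

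**Lemma 9.** *The interaction graph on the changed units is connected.*

*Proof.* In case (a), only one unit is changed. In the other cases, let $\delta_j=a_j-a_j'$. We use two facts.

(i) *If $\delta_j$ and $\delta_l$ are both nonzero on $K_{jl}$, then $j$ and $l$ interact.* Each of them vanishes on at most $d-2$ of the $2d-3$ chosen vectors. So both are nonzero at some $u\in U_{jl}$. Take $\sigma=\min\{a_j(u),a_j'(u)\}$ and $\sigma'=\min\{a_l(u),a_l'(u)\}$ in the first test of (3). Since $|\phi_j(u)|$ and $|\phi_l(u)|$ are below $Q/2$ in both configurations, both outputs change.

(ii) *If $(j,l,u)$ is a link and $\delta_l(u)\ne0$, then $j$ and $l$ interact.* If $\delta_j(u)\ne0$, use (i). Otherwise, take $\sigma=a_j(u)=a'_j(u)$ and $\sigma'=\min\{a_l(u),a_l'(u)\}$. By (2), one of $w_j(u),w_j'(u)$ equals $Q\sigma+\Delta\sigma'$, and the other is larger by at least $\Delta$. So both outputs change on the second test of (3).

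In case (c), we have $K_j=K_{jl}\oplus\mathbb R\bar u_j$ and $\delta_j(\bar u_j)=0$. Thus a nonzero $\delta_j$ is nonzero on every $K_{jl}$, and (i) shows that the graph is complete.

In case (b), a changed unit with $\delta_j=0$ has $\phi_j\ne\phi_j'$. By (2) and (ii), it interacts with some $l$ that has $\delta_l\ne0$. It remains to connect two units $j,l$ with $\delta_j,\delta_l\ne0$.

If (i) does not apply, we may assume that $\delta_l$ vanishes on $K_{jl}$. Then $\delta_l$ is a nonzero multiple of $\alpha_j$ on $K_l$. For every $p\notin\{j,l\}$, we have $\alpha_j(u_{pl})=1$, so $p$ interacts with $l$ by (ii). The directions of the links that end at $j$ span $K_j$, so (ii) also shows that $j$ interacts with some $p\ne j$. Either $p=l$, or $p$ interacts with $l$. ∎

**Lemma 10.** *The set $\mathcal S$ is separated.*

*Proof.* Let $f,f'$ be the dichotomies of $W,W'$, and suppose that $g+g'=f+f'$ with $g,g'\in\mathcal F$. Wherever $f$ and $f'$ agree, $g$ and $g'$ agree with them. Fix networks that realize $g$ and $g'$.

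*Step 1: the units are close to the $\alpha_j$.* Let $R'=R+\kappa$. The network of $g$ accepts all single tests with $t=-R'$, and it rejects $\bar u_j-\eta R'v_j$. Let $\theta$ be one of its units that rejects this point. Then
$$-\eta R'\theta(v_j)<\theta(\bar u_j)\le\eta R'\theta(v_j),$$
so $\theta(v_j)>0$, and we normalize $\theta(v_j)=1$.

Now $\theta(u)>-\eta R'$ for every $u\in U_j$, and these values sum to at most $\eta R'$. Hence $|\theta(u)|\le2d\eta R'$ on $U_j$, which spans $K_j$. Thus $\theta=\alpha_j+\eta\hat w_j$, where $\hat w_j(v_j)=0$ and $\hat w_j$ is bounded independently of $\eta$.

For small $\eta$, different indices $j$ give different units, so we have found all $k$ units of the network. The formulas of Section VI-B for the values on the tests apply to them. In the same way, the units of $g'$ are $\alpha_j+\eta\hat w_j'$.

*Step 2: each unit imitates $W$ or $W'$.* Call $(\sigma-\kappa,\sigma+\kappa]$ the *window* of the integer $\sigma$. Along the single tests with a fixed $j$ and $u$, each of $f,f',g,g'$ is a step function of $t$. The sum of two such functions determines the unordered pair of steps. Therefore:

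($*$) One of $\hat w_j(u),\hat w_j'(u)$ lies in the window of $w_j(u)$, and the other lies in the window of $w_j'(u)$.

On at least $d$ of the $2d-1$ vectors of $U_j$, the functional $\hat w_j$ follows the same configuration, say $W$. By the choice of $\kappa$, it is within $1/4$ of $w_j$ on all the directions of unit $j$. So for every $u\in U_j\cup\{\bar u_j\}$, the window that contains $\hat w_j(u)$ is that of $w_j(u)$. By ($*$), $\hat w_j'(u)$ then lies in the window of $w_j'(u)$, and so $\hat w_j'$ is within $1/4$ of $w_j'$ on all the directions of unit $j$.

The thresholds of the pair tests are half-integers. Consequently, on every input, unit $j$ of $g$ has the same output as unit $j$ of $W$, and unit $j$ of $g'$ has the same output as unit $j$ of $W'$. Let $T$ be the set of indices $j$ for which this holds. For $j\notin T$, the same argument gives this conclusion with $W$ and $W'$ exchanged.

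*Step 3: the choice is the same for all changed units.* Suppose that $j\in T$ and $l\notin T$ interact. On the test that witnesses this, let $p,p'\in\{0,1\}$ be their outputs under $W$. At this input,
$$f+f'=pp'+(1-p)(1-p'),\qquad g+g'=p(1-p')+(1-p)p'.$$
These two integers sum to $1$, so they differ, which is a contradiction. By Lemma 9, $T$ contains either all of the changed units or none of them. Hence $\{g,g'\}=\{f,f'\}$. ∎

**Theorem 3.** *Let $d\ge2$. For all large $n$, there are $n$ inputs in $\mathbb R^d$ for which every pure dynamic program that trains an intersection of $k$ halfspaces has*

1. *$\Omega(n^{kd/2})$ gates, if $2\le k\le d+1$;*
2. *$\Omega(n^{k(d-1)/2})$ gates, if $k>d+1$ and $d\ge4$.*

*Proof.* Use the construction with $N=\Theta(\sqrt n)$, and repeat inputs until there are exactly $n$. Repetition preserves separation. The set $\mathcal S$ has $N^{kd}$ members in cases (a) and (b), and $N^{k(d-1)}$ members in case (c). Lemmas 8 and 10 complete the proof. ∎

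## VII. Conclusion

We have shown that exhaustive search is far from optimal for training threshold networks. Folding the samples that no longer couple two units, and merging the candidates that the remaining samples cannot distinguish, lowers the exponent from $kd$ to $kd/2$. The same exponent holds for proper agnostic learning, down to the limit set by the sample complexity. For pure dynamic programming, $kd/2$ is the exact exponent whenever $d\geq2$ and $2\le k\le d+1$.

The lower bound concerns exact weighted training in that model only. It does not exclude faster algorithms that use algebraic cancellation, such as those behind [14]. It also leaves the exact exponent open for $k>d+1$, where special classes such as convex polygons with many sides admit faster methods [6].
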